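\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

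\title[A pathwise approach to control of the stochastic LLB equation]{A Pathwise Approach to Optimal Control of the Stochastic Landau Lifshitz Bloch Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60H15, 93E20}
\keywords{Landau Lifshitz Bloch equation, Young measures, optimal control, Doss--Sussmann transformation}

\begin{document}

\begin{abstract}
We give a short proof of the existence of relaxed optimal controls for the stochastic Landau-Lifshitz-Bloch equation, in the setting of Gokhale and Manna. After a change of variables that removes the stochastic integral, a single deterministic compactness lemma produces both weak martingale solutions and optimal controls. The control set is metrizable Suslin, the initial datum lies in $H^1$, and the costs are lower semicontinuous, with a running cost that is coercive in the control. We assume a subquadratic lower bound on the terminal cost and show that some lower bound is necessary. The minimum is taken over all weak martingale solutions in dimensions $1,2$, and also in dimension $3$ if the initial datum is bounded. For unbounded data in dimension $3$ it is taken over the solutions that attain the datum strongly in $H^1$.
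\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A magnetic memory is written by reversing the magnetization of small grains. In heat-assisted recording the grains are first heated to near the Curie temperature. There the length of the magnetization varies, so the Landau-Lifshitz-Gilbert (LLG) model, which keeps that length fixed, does not apply. Garanin \cite{Gar} derived the Landau-Lifshitz-Bloch (LLB) equation for this regime, and Le \cite{Le} constructed its weak solutions. Thermal fluctuations lead to a stochastic LLB equation. Its martingale solutions were obtained by Jiang, Ju and Wang \cite{JJW} and by Brze\'zniak, Goldys and Le \cite{BGL}, who also proved pathwise uniqueness in dimensions $1,2$.

Gokhale and Manna \cite{GM} studied how to steer this system at least cost. Let $\cO\subset\R^d$, $d=1,2,3$, be a bounded smooth domain, $h:\cO\to\R^3$ a given field and $W$ a real Wiener process. Their controlled equation, with Neumann boundary conditions, is
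\begin{equation}\label{eq:original}
dm=\bigl[\Delta m+m\times\Delta m-(1+|m|^2)m+L(m,u)\bigr]\,dt+(m\times h+h)\circ dW,\qquad m(0)=m_0 .
\end{equation}
The control $u$ takes values in a metrizable Suslin space $\U$.

\smallskip\noindent
\textbf{Cost functional:} Given a running cost $F$ and a terminal cost $\Psi$, one minimizes
\[
\E\Bigl[\int_0^T F\bigl(t,m(t),u(t)\bigr)\,dt+\Psi\bigl(m(T)\bigr)\Bigr].
\]

No convexity in $u$ is assumed, so controls are relaxed to Young measures. For diffusions, El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{EK} and Haussmann and Lepeltier \cite{HL} found optimal relaxed controls through compactness of laws on a canonical space. Brze\'zniak and Serrano \cite{BS} and Manna and Mukherjee \cite{MM} treated stochastic evolution equations with Suslin control sets. The main results of \cite{GM}, Theorems 4.2 and 4.4 there, assert that the relaxed form of \eqref{eq:original} has a weak martingale solution and an optimal control. Gokhale \cite{G} later considered jump noise, and Patnaik and Sakthivel \cite{PS} a deterministic control problem.

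The proof in \cite{GM} uses two energy estimates, fractional Sobolev bounds in time, a Skorohod representation, a transfer of the bounds to the new probability space, and two cut-off arguments for the control term. It then identifies the limiting stochastic integral by the method of \cite{BGL}. The scheme is run for the Galerkin approximations and again for a minimizing sequence.

We use one energy estimate and none of the other steps. The flow of the noise field $x\mapsto x\times h+h$ is an explicit screw motion. Composing $m$ with this flow turns the equation into a deterministic relation between the state, the control and the path of $W$. By the Arzel\`a--Ascoli theorem, the triples which satisfy this relation and the natural bounds form a \emph{compact set} (Lemma \ref{lem:compact}). This gives tightness of the laws. Since a compact set is closed, it also shows that every limit law solves the equation. Galerkin approximations and minimizing sequences are covered together.

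The change of variables is due to Doss \cite{Doss} and Sussmann \cite{Sus}. Goldys, Le and Tran \cite{GLT} applied it to the stochastic LLG equation. The closest work of this kind for the LLB equation is the Wong--Zakai analysis of Gokhale and Manna \cite{GMwz}; see also \cite{GH,Pa} for pathwise treatments of related models. We take the canonical space from \cite{EK,HL}, the treatment of the control term by lower semicontinuity from Balder \cite{Bal}, and the use of an energy identity to obtain strong convergence from Ball's method \cite{Ball}.

Two points that are passed over in \cite{GM} also need proof. First, $\Psi$ is lower semicontinuous only for the norm of $H^1$, so the terminal states must converge in that norm. Second, \cite[Lemma 6.1]{GM} applies bounds derived for Galerkin approximations to arbitrary solutions. For $d=3$ no uniqueness theorem is available to justify this, and $m\times\Delta m$ is not integrable enough for the usual It\^o formula in $H^1$. We deal with both points through an energy identity, which is proved in the appendix.

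\smallskip\noindent
\textbf{Scope of the results:} We recover the existence theorem of \cite{GM} for all $d\le3$ and $m_0\in H^1$, and our solutions have continuous paths in $H^1$. Our theorem on optimal controls differs from the statement in \cite{GM} in two ways.
\begin{enumerate}
\item We assume $\Psi\ge-C(1+|\cdot|_{H^1}^p)$ for some $p<2$. A lower bound is used tacitly in \cite{GM} when Fatou's lemma is applied, and without one the statement is false (Remark \ref{rem:Psi}).
\item If $d=3$ and $m_0\notin L^\infty$, we fall short of the statement in \cite{GM}. We show that every solution is continuous in $H^1$ for $t>0$, but we cannot exclude a discontinuity at $t=0$. In this case we minimize over the solutions without such a discontinuity. We obtain a minimizer among all solutions only if the bound asserted in \cite[Lemma 6.1]{GM} is assumed. For $d\le2$, or for bounded $m_0$, there is no such restriction.
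\end{enumerate}

Section \ref{sec:prelim} fixes the notation and states the results we quote. Section \ref{sec:relaxed} introduces the relaxed equation and the assumptions, and Section \ref{sec:main} states the two theorems. They are proved in Sections \ref{sec:existence} and \ref{sec:optimal}. Appendix \ref{sec:appendix} contains the proof of the energy identity.

\section{Some Notations, Preliminaries}\label{sec:prelim}

Fix $0<T<\infty$, $h\in W^{1,\infty}$ and $m_0\in H^1$. Function spaces are taken over $\cO$, with values in $\R^3$ or $\R$. We write $|\cdot|$ for the Euclidean norm and $\la\cdot,\cdot\ra$ for the inner product of $L^2$. Let
\[
A=I-\Delta,\qquad D(A)=\{x\in H^2:\partial_\nu x=0\}.
\]
Then $\la Ax,\phi\ra=\la x,\phi\ra_{H^1}$ for $x\in D(A)$ and $\phi\in H^1$, and $|Ax|_{L^2}$ is equivalent to $|x|_{H^2}$ on $D(A)$. The Agmon and Gagliardo--Nirenberg inequalities give
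\begin{equation}\label{eq:GN}
|x|_{L^\infty}\le C|x|_{H^1}^{1/2}|Ax|_{L^2}^{1/2},\qquad
|\nabla x|_{L^4}\le C|x|_{H^1}^{1-d/4}|Ax|_{L^2}^{d/4},\qquad x\in D(A).
\end{equation}
Let $P_n$ be the projection onto the first $n$ eigenfunctions of $A$. It is orthogonal in both $L^2$ and $H^1$. We put $P_\infty=I$ and regard $\bar\N=\N\cup\{\infty\}$ as a compact metric space. The path space and the energy of a path are
\[
X_T=C([0,T];L^2)\cap L^2(0,T;H^1),\qquad
\cE(m)=\sup_{t\le T}|m(t)|_{H^1}^2+\int_0^T|Am|_{L^2}^2\,dt\in[0,\infty].
\]
Since $\cE(m)=\sup_{n<\infty}\cE(P_nm)$, the energy is lower semicontinuous on $X_T$. A path of finite energy is weakly continuous in $H^1$.

\begin{definition}[Young measures]
A Young measure is a Borel measure $\lambda$ on $\U\times[0,T]$ whose second marginal is Lebesgue measure. The set $\cY$ of Young measures carries the stable topology, generated by the maps $\lambda\mapsto\int_{\U\times D}\phi(v)\,\lambda(dv,dt)$ with $\phi\in C_b(\U)$ and $D\subset[0,T]$ Borel. A random Young measure is a $\cY$-valued random variable.
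\end{definition}

As $\U$ is metrizable Suslin, $\cY$ is separable and metrizable. Every Young measure disintegrates as $\lambda(dv,dt)=q_t(dv)\,dt$, and $q$ can be chosen jointly measurable when $\lambda$ is random. These facts and the next lemma belong to the general theory in \cite{CRV}. For the lemma see also \cite[Theorems 2.13, 2.14 and Lemmas 2.15, 2.17]{BS}.

\begin{lemma}\label{lem:Young}
Let $(\lambda_j)$ be a sequence in $\cY$.
\begin{enumerate}
\item Let $\Theta:[0,T]\times\U\to[0,\infty]$ be measurable, and let each $\Theta(t,\cdot)$ be inf-compact, that is, have compact sublevel sets. If $\sup_j\int\Theta\,d\lambda_j<\infty$, then $(\lambda_j)$ has a convergent subsequence.
\item Let $B$ be a Polish space, and let $\Theta:[0,T]\times B\times\U\to[0,\infty]$ be measurable, and lower semicontinuous on $B\times\U$ for each $t$. If $\lambda_j\to\lambda$ and the maps $x_j:[0,T]\to B$ converge in measure to $x$, then
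\[
\int\Theta(t,x(t),v)\,\lambda(dv,dt)\le\liminf_{j\to\infty}\int\Theta(t,x_j(t),v)\,\lambda_j(dv,dt).
\]
\end{enumerate}
\end{lemma}

In the appendix we use the It\^o formula of Krylov and Rozovskii \cite{KR} for the triple $D(A)\subset H^1\subset L^2$; see also \cite[Theorem 4.2.5]{LR}.

\begin{lemma}\label{lem:Ito}
Let $z,\beta,\gamma$ be progressively measurable, with $dz=\beta\,dt+\gamma\,dW$ in $L^2$ on $[a,T]$. Suppose that, almost surely, $z(a)\in H^1$, $z\in L^2(a,T;D(A))$, $\beta\in L^2(a,T;L^2)$ and $\gamma\in L^2(a,T;H^1)$. Then $z$ has continuous paths in $H^1$ and
\[
d|z|_{H^1}^2=\bigl(2\la\beta,Az\ra+|\gamma|_{H^1}^2\bigr)\,dt+2\la\gamma,z\ra_{H^1}\,dW.
\]
\end{lemma}

\section{The Relaxed Equation}\label{sec:relaxed}

Fix a measurable $\kappa:[0,T]\times\U\to[0,\infty]$ such that each $\kappa(t,\cdot)$ is inf-compact, and put
\[
\cK(\lambda)=\int\kappa(t,v)^4\,\lambda(dv,dt).
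\]

\begin{assumption}[Control operator]\label{ass:L}
There is a $\lambda\in\cY$ with $\cK(\lambda)<\infty$. The map $L:L^2\times\U\to L^2$ is Borel and has the following properties.
\begin{enumerate}
\item $|L(x,v)|_{L^2}\le C(1+|x|_{L^2})(1+\kappa(t,v))$ for all $t,x,v$.
\item $L$ is continuous on $L^2\times\{v:\kappa(t,v)\le R\}$ for all $t$ and all $R<\infty$.
\item For each random Young measure $\lambda$ with $\E\cK(\lambda)<\infty$ there is a measurable $\ell$ such that $\int\ell\,d\lambda<\infty$ almost surely and $|L(x,v)-L(x',v)|_{L^2}\le\ell(t,v)|x-x'|_{L^2}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Cost functional]\label{ass:cost}\hfill
\begin{enumerate}
\item $F:[0,T]\times H^1\times\U\to[0,\infty]$ is measurable, and lower semicontinuous on $H^1\times\U$ for each $t$.
\item $F(t,x,v)\ge c\,\kappa(t,v)^4$ for some $c>0$.
\item $\Psi:H^1\to\R$ is lower semicontinuous, and $\Psi(x)\ge-C(1+|x|_{H^1}^p)$ for some $p\in(0,2)$.
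\end{enumerate}
\end{assumption}

Except for the lower bound on $\Psi$, these conditions follow from Assumptions 3.1 and 3.2 of \cite{GM}. We read the measurability of $F$ there as joint measurability, so that the cost is defined. In \cite{GM}, $L$ takes values in a Hilbert space continuously embedded in $L^2$, and $\E\cK(\lambda)<\infty$ is assumed for every random Young measure.

Given a path $m$ and a Young measure $\lambda=q_t(dv)\,dt$ with $\cE(m)+\cK(\lambda)<\infty$, we write
\[
f(t)=\int_\U L(m(t),v)\,q_t(dv),\qquad k(t)=1+\int_\U\kappa(t,v)\,q_t(dv),
\]
\[
g=-Am+m\times\Delta m-|m|^2m+f .
\]
Thus $g$ is the relaxed drift of \eqref{eq:original}. By Assumption \ref{ass:L}(1) and Jensen's inequality,
\begin{equation}\label{eq:f}
|f|_{L^2}\le C(1+|m|_{L^2})\,k,\qquad\int_0^Tk^4\,dt\le C(1+\cK(\lambda)).
\end{equation}
By \eqref{eq:GN}, $|m\times\Delta m|_{L^2}\le C|m|_{H^1}^{1/2}|Am|_{L^2}^{3/2}$. Together with $H^1\subset L^6$, this gives
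\begin{equation}\label{eq:g}
|g|_{L^{4/3}(0,T;L^2)}\le C_R\qquad\text{whenever }\cE(m)+\cK(\lambda)\le R.
\end{equation}

For $n\in\bar\N$ put
\[
G_nx=P_n(P_nx\times h),\qquad\sigma_n(x)=G_nx+P_nh .
\]
The operators $G_n$ are skew-adjoint on $L^2$. They are bounded on $L^2$ and on $H^1$ uniformly in $n$, and they converge strongly to $G_\infty$. Consider the equation in $L^2$
\begin{equation}\label{eq:relaxed}
m(t)=P_nm_0+\int_0^tP_ng\,ds+\int_0^t\sigma_n(m)\circ dW,\qquad t\in[0,T],
\end{equation}
where $\sigma_n(m)\circ dW=\sigma_n(m)\,dW+\frac12G_n\sigma_n(m)\,dt$. We call $n$ the \emph{level}. Level $\infty$ is the \emph{relaxed equation}, and the finite levels are its Faedo-Galerkin approximations.

\section{Definitions and Statements of the main results}\label{sec:main}

\begin{definition}[Weak martingale solution]\label{def:solution}
A weak martingale solution of level $n$ is a tuple $\pi=(\Omega,\mathcal F,\mathbb F,\PP,m,\lambda,W)$ with the following properties.
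\begin{enumerate}
\item The filtered probability space satisfies the usual conditions, and $W$ is a real $\mathbb F$-Wiener process.
\item $\lambda$ is a random Young measure, $m$ is adapted with paths in $X_T$, and $\E[\cE(m)+\cK(\lambda)]<\infty$.
\item Equation \eqref{eq:relaxed} holds almost surely.
\end{enumerate}
When no level is named, it is $\infty$. We call $\pi$ \emph{regular} if $m\in C([0,T];H^1)$ almost surely.
\end{definition}

For a solution, $\int_0^\cdot P_ng\,ds$ is adapted by \eqref{eq:relaxed}. Hence $P_ng$ and $P_nf$ have progressively measurable versions, and we use these.

\begin{remark}
Up to a modification of $m$, this is Definition 4.1 of \cite{GM}. There $m\in L^2(0,T;H^2)$, and the equation is tested with $\phi\in H^1$, the term $\la\Delta m+m\times\Delta m,\phi\ra$ being written as $-\la\nabla m+m\times\nabla m,\nabla\phi\ra$. Compactly supported $\phi$ give the equation in $L^2$. General $\phi$ then give $\partial_\nu m+m\times\partial_\nu m=0$ on the boundary. The two summands are orthogonal, so $\partial_\nu m=0$. The converse is an integration by parts.
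\end{remark}

\begin{theorem}[Existence of a weak martingale solution]\label{thm:existence}
Let $d\le3$ and $m_0\in H^1$, and let Assumption \ref{ass:L} hold. For every random Young measure $\lambda$ with $\E\cK(\lambda)<\infty$, the relaxed equation has a regular weak martingale solution whose control has the law of $\lambda$.
\end{theorem}

Under Assumption \ref{ass:cost}, every solution has a relaxed cost
\[
\cJ(\pi)=\E\Bigl[\int F(t,m(t),v)\,\lambda(dv,dt)+\Psi(m(T))\Bigr]\in(-\infty,\infty].
\]

\begin{definition}[Weak relaxed optimal control]
A weak relaxed optimal control is a weak martingale solution that minimizes $\cJ$ among all weak martingale solutions.
\end{definition}

\begin{theorem}[Existence of a weak relaxed optimal control]\label{thm:optimal}
Let $d\le3$ and $m_0\in H^1$, and let Assumptions \ref{ass:L} and \ref{ass:cost} hold.
\begin{enumerate}
\item The infimum of $\cJ$ over the regular solutions is attained.
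\item If $d\le2$ or $m_0\in L^\infty$, then every solution is regular. Hence a weak relaxed optimal control exists.
\item If $d=3$ and $m_0\notin L^\infty$, a weak relaxed optimal control exists provided that $\E\cE(m_j)$ is bounded along some minimizing sequence in the class of all solutions.
\end{enumerate}
\end{theorem}

\section{Existence of a solution for the Relaxed Control Problem}\label{sec:existence}

\begin{proof}[Idea of the proof of Theorem \ref{thm:existence}]
We bound the energy in terms of the control, remove the stochastic integral, and prove a compactness lemma for the resulting deterministic equation. All levels are treated at once. The outcome is Proposition \ref{prop:limit}. We apply it here to the Galerkin approximations, and in Section \ref{sec:optimal} to a minimizing sequence.
\end{proof}

\subsection{Uniform Energy Estimates}
For a solution of level $n$, let $b$ be the It\^o drift without the precession term $m\times\Delta m$, and let $M$ be the local martingale below:
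\[
b=-Am-|m|^2m+f+\tfrac12G_n\sigma_n(m),\qquad M(t)=2\int_0^t\la\sigma_n(m),m\ra_{H^1}\,dW .
\]

\begin{lemma}[Energy identity]\label{lem:identity}
Let $\pi$ be a solution of level $n\in\bar\N$. Almost surely, $m\in C((0,T];H^1)$ and, for $0<s\le t\le T$,
\begin{equation}\label{eq:identity}
|m(t)|_{H^1}^2=|m(s)|_{H^1}^2+\int_s^t\bigl(2\la b,Am\ra+|\sigma_n(m)|_{H^1}^2\bigr)\,dr+M(t)-M(s).
\end{equation}
If $n<\infty$, or $d\le2$, or $m_0\in L^\infty$, then $\pi$ is regular.
\end{lemma}

For $n<\infty$ this is the finite dimensional It\^o formula, because $m=P_nm$ and $(m\times\Delta m)\cdot Am=0$. Appendix \ref{sec:appendix} justifies the same computation for $n=\infty$. For a regular solution, \eqref{eq:identity} extends to $s=0$ by continuity.

For a closed interval $I\subset[0,T]$, denote the largest increase of $|m|_{H^1}^2$ on $I$ by
\[
V_I(m)=\sup\bigl\{|m(t)|_{H^1}^2-|m(s)|_{H^1}^2:\ s,t\in I,\ s\le t\bigr\}\ge0 .
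\]

\begin{lemma}\label{lem:bounds}
Let $\pi$ be a solution of level $n\in\bar\N$. The following bounds hold with constants independent of $\pi$ and $n$.
\begin{enumerate}
\item If $\pi$ is regular, then $\E\cE(m)\le C(1+\E\cK(\lambda))$.
\item Suppose that $\E[\cE(m)+\cK(\lambda)]\le R$, and that $0\notin I$ or $\pi$ is regular. Then $\E[V_I(m)^{1/2}]\le C_R|I|^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\la|m|^2m,m\ra_{H^1}\ge|m|_{L^4}^4$ and $2\la f,Am\ra\le|f|_{L^2}^2+|Am|_{L^2}^2$. Since $G_n$ is bounded on $H^1$, it follows that
\begin{equation}\label{eq:drift}
2\la b,Am\ra+|\sigma_n(m)|_{H^1}^2\le-|Am|_{L^2}^2-2|m|_{L^4}^4+|f|_{L^2}^2+C(1+|m|_{H^1}^2).
\end{equation}

(1) Let $\cE_t$ be the energy of $m$ on $[0,t]$. By \eqref{eq:f} and Young's inequality, $|f|_{L^2}^2\le|m|_{L^4}^4+Ck^4$. Hence \eqref{eq:identity} and \eqref{eq:drift} give
\[
\cE_t\le C\Bigl(1+\cK(\lambda)+\int_0^t\cE_s\,ds\Bigr)+2\sup_{s\le t}|M(s)|.
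\]
By the Burkholder--Davis--Gundy (BDG) inequality,
\[
\E\sup_{s\le t}|M(s)|\le C\,\E\Bigl[\Bigl(\cE_t\int_0^t(1+\cE_s)\,ds\Bigr)^{1/2}\Bigr]\le\frac14\E\cE_t+C\int_0^t(1+\E\cE_s)\,ds .
\]
Gronwall's inequality gives the claim.

(2) Let $I=[a,a+\delta]$. Since $k\ge1$, \eqref{eq:identity}, \eqref{eq:drift} and \eqref{eq:f} give
\[
V_I(m)\le C(1+\cE(m))\int_Ik^2\,dt+2\sup_{t\in I}|M(t)-M(a)|.
\]
Here $\int_Ik^2\,dt\le C\delta^{1/2}(1+\cK(\lambda))^{1/2}$. By the BDG inequality, the supremum has mean at most $C\delta^{1/2}(1+R)$. Take square roots and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Pathwise Equation}
The flow of the affine vector field $\sigma_n$ on $L^2$ is
\[
\Phi^n_r(x)=e^{rG_n}x+\int_0^re^{sG_n}P_nh\,ds,\qquad r\in\R .
\]
It is smooth in $(r,x)$, and Lipschitz on bounded subsets of $\R\times L^2$ uniformly in $n$. The exponential series shows that $e^{rG_n}x$ and $\Phi^n_r(x)$ are continuous on $\bar\N\times\R\times L^2$. For $w\in C([0,T])$, consider the deterministic equation
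\begin{equation}\label{eq:pathwise}
\Phi^n_{-w(t)}(m(t))=P_nm_0+\int_0^te^{-w(s)G_n}P_ng(s)\,ds,\qquad t\in[0,T].
\end{equation}

\begin{lemma}\label{lem:DS}
Let $\pi$ satisfy (1) and (2) of Definition \ref{def:solution}. Then $\pi$ is a solution of level $n$ if and only if \eqref{eq:pathwise} holds almost surely with $w=W$.
\end{lemma}

\begin{proof}
The process $z=\Phi^n_{-W}(m)$ is adapted, and $m=\Phi^n_W(z)$. We have
\[
D_x\Phi^n_r=e^{rG_n},\qquad\partial_r\Phi^n_r(x)=e^{rG_n}\sigma_n(x)=\sigma_n(\Phi^n_r(x)).
\]
If \eqref{eq:relaxed} holds, the Stratonovich chain rule gives
\[
dz=e^{-WG_n}\circ dm-e^{-WG_n}\sigma_n(m)\circ dW=e^{-WG_n}P_ng\,dt .
\]
Conversely, if \eqref{eq:pathwise} holds, then $z$ is absolutely continuous, and the same rule gives
$dm=e^{WG_n}\,dz+\sigma_n(m)\circ dW=P_ng\,dt+\sigma_n(m)\circ dW$.
\end{proof}

\subsection{Compactness}
Let $\cZ=\bar\N\times X_T\times\cY\times C([0,T])$. This space is separable and metrizable.

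\begin{lemma}\label{lem:compact}
For $R<\infty$ and compact $\Gamma\subset C([0,T])$, the set
\[
\cS(R,\Gamma)=\bigl\{(n,m,\lambda,w)\in\cZ:\ \cE(m)+\cK(\lambda)\le R,\ w\in\Gamma,\ \eqref{eq:pathwise}\text{ holds}\bigr\}
\]
is compact.
\end{lemma}

\begin{proof}
Take a sequence $(n_j,m_j,\lambda_j,w_j)$ in this set, and let $f_j,g_j$ be the corresponding control terms and drifts. We pass to subsequences freely. By Lemma \ref{lem:Young}(1) we may assume that $n_j\to n$, $\lambda_j\to\lambda$ and $w_j\to w$.

\smallskip\noindent\textbf{The states.}
By \eqref{eq:g}, the right sides of \eqref{eq:pathwise} are bounded in $C^{1/4}([0,T];L^2)$. Applying $\Phi^{n_j}_{w_j(t)}$ shows that the $m_j$ are equicontinuous in $L^2$. They are bounded in $H^1$, so the Arzel\`a--Ascoli theorem gives $m_j\to m$ in $C([0,T];L^2)$. Moreover $Am_j\rightharpoonup Am$ in $L^2(0,T;L^2)$. Since $|x|_{H^1}^2\le|x|_{L^2}|Ax|_{L^2}$, we get $m_j\to m$ in $X_T$. Lower semicontinuity gives $\cE(m)+\cK(\lambda)\le R$.

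\smallskip\noindent\textbf{The drifts.}
We claim that $g_j\rightharpoonup g$ in $L^{4/3}(0,T;L^2)$. By \eqref{eq:g}, it suffices to test with a bounded function $\phi$ on $(0,T)\times\cO$. The term $(m_j\times\Delta m_j)\cdot\phi=\Delta m_j\cdot(\phi\times m_j)$ pairs a weakly and a strongly convergent sequence in $L^2(0,T;L^2)$. The cubic term converges in $C([0,T];L^1)$, because the $m_j$ are bounded in $L^4$. For the control term, let $B$ be a closed ball of $L^2$ that contains all $m_j(t)$. For $\eps>0$ put
\[
\Theta_\pm(t,x,v)=\pm\la L(x,v),\phi(t)\ra+\eps\kappa(t,v)^4+C_\eps,\qquad x\in B .
\]
By Assumption \ref{ass:L}(1), $\Theta_\pm\ge0$ if $C_\eps$ is large, and $\kappa$ is bounded on each sublevel set of $\Theta_\pm$. By Assumption \ref{ass:L}(2), $\Theta_\pm$ is therefore lower semicontinuous in $(x,v)$. Lemma \ref{lem:Young}(2) yields
\[
\pm\int_0^T\la f,\phi\ra\,dt\le\liminf_{j\to\infty}\Bigl(\pm\int_0^T\la f_j,\phi\ra\,dt\Bigr)+\eps R .
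\]
Letting $\eps\to0$ proves the claim.

\smallskip\noindent\textbf{The equation.}
Pair \eqref{eq:pathwise} with $x\in L^2$. The integral becomes $\int_0^t\la g_j,P_{n_j}e^{w_jG_{n_j}}x\ra\,ds$, and its second factor converges in $L^2$ uniformly in $s$. The other two terms converge by continuity. Hence $(n,m,\lambda,w)$ satisfies \eqref{eq:pathwise}.
\end{proof}

\subsection{Convergence}
Below, $\PP$ and $\E$ refer to the probability space of the solution in question.

\begin{proposition}\label{prop:limit}
Let $\pi_j$ be solutions of levels $n_j\to\infty$, where $n_j=\infty$ is allowed. Suppose that $\sup_j\E[\cE(m_j)+\cK(\lambda_j)]<\infty$. Then there is a solution $\pi$ of the relaxed equation such that, along a subsequence,
\begin{enumerate}
\item $(m_j,\lambda_j,W_j)\to(m,\lambda,W)$ in law on $X_T\times\cY\times C([0,T])$;
\item $m_j(T)\to m(T)$ in law on $H^1$.
\end{enumerate}
If all the $\pi_j$ are regular, so is $\pi$.
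\end{proposition}

\begin{proof}
(1) Let $\mu_j$ be the law of $(n_j,m_j,\lambda_j,W_j)$ on $\cZ$. Given $\eps>0$, choose a compact $\Gamma$ of Wiener measure at least $1-\eps$. By Lemma \ref{lem:DS} and Chebyshev's inequality, there is an $R$ such that
\[
\mu_j(\cS(R,\Gamma))\ge1-2\eps\qquad\text{for all }j.
\]
By Lemma \ref{lem:compact} and Prokhorov's theorem, a subsequence converges weakly to a law $\mu$. Since $\cS(R,\Gamma)$ is closed, $\mu(\cS(R,\Gamma))\ge1-2\eps$ as well. Thus the coordinates $(n,m,\lambda,W)$ of $\cZ$ satisfy \eqref{eq:pathwise} $\mu$-almost surely, with $n=\infty$. By lower semicontinuity, $\cE(m)+\cK(\lambda)$ has finite mean under $\mu$.

The process $W$ has the Wiener law. Let $s<t$ and $\chi\in C_b(\R)$, and let $\xi$ be a bounded continuous function of $(m,W)|_{[0,s]}\in C([0,s];L^2\times\R)$. The identity
\[
\E\bigl[\xi\,\chi(W(t)-W(s))\bigr]=\E[\xi]\;\E\bigl[\chi(W(t)-W(s))\bigr]
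\]
holds under each $\mu_j$, hence under $\mu$. So $W$ is a Wiener process for the filtration generated by $(m,W)$, and therefore for its usual augmentation. By Lemma \ref{lem:DS}, the coordinates on the completion of $(\cZ,\mu)$ form a solution $\pi$.

(2) For integers $N>1/T$, let $I_N=[T-1/N,T]$ and
\[
D_N(m)=N\int_{I_N}|m(t)|_{H^1}^2\,dt-|P_Nm(T)|_{H^1}^2 .
\]
This function is continuous on $X_T$, and
\[
|(I-P_N)m_j(T)|_{H^1}^2=|m_j(T)|_{H^1}^2-|P_Nm_j(T)|_{H^1}^2\le V_{I_N}(m_j)+D_N(m_j).
\]
By Lemma \ref{lem:bounds}(2) and part (1),
\[
\limsup_{j\to\infty}\PP\bigl(|(I-P_N)m_j(T)|_{H^1}^2\ge2\eps\bigr)\le C\eps^{-1/2}N^{-1/4}+\PP\bigl(D_N(m)\ge\eps\bigr).
\]
The right side tends to $0$ as $N\to\infty$, because $m$ is continuous in $H^1$ at $T$ by Lemma \ref{lem:identity}. For fixed $N$, part (1) gives $P_Nm_j(T)\to P_Nm(T)$ in law on $H^1$. Finally, $P_Nm(T)\to m(T)$ in $H^1$. Testing with bounded Lipschitz functions now proves (2).

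Suppose that the $\pi_j$ are regular. The function $m\mapsto(\sup_{t\le\delta}|m(t)|_{H^1}^2-|m_0|_{H^1}^2)_+^{1/2}$ is lower semicontinuous on $X_T$, and its value at $m_j$ is at most $V_{[0,\delta]}(m_j)^{1/2}$. By Lemma \ref{lem:bounds}(2), its mean under $\mu$ is at most $C\delta^{1/4}$. Hence $\limsup_{t\downarrow0}|m(t)|_{H^1}\le|m_0|_{H^1}$ almost surely. With weak continuity, this makes $m$ continuous in $H^1$ at $0$. Lemma \ref{lem:identity} covers $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
Realize $\lambda$ as an $\mathcal F_0$-measurable variable on a filtered space that carries a Wiener process $W$. For $n<\infty$, \eqref{eq:relaxed} is a stochastic differential equation in the finite dimensional space $P_nL^2$. By Assumption \ref{ass:L}, its coefficients are locally Lipschitz, with local bounds and Lipschitz constants that are almost surely integrable in time. It therefore has a solution up to an explosion time. The proof of Lemma \ref{lem:bounds}(1), run up to the exit times from balls, excludes explosion and gives $\E\cE(m_n)\le C(1+\E\cK(\lambda))$. Apply Proposition \ref{prop:limit} to these regular solutions. All of them have the control $\lambda$, so the limit control has the law of $\lambda$.
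\end{proof}

\section{Existence of an Optimal Control}\label{sec:optimal}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Part (2) follows from part (1) and Lemma \ref{lem:identity}. We prove (1) and (3) together. Let $\Lambda$ be the infimum of $\cJ$ over the regular solutions in case (1), and over all solutions in case (3). By Theorem \ref{thm:existence}, neither class is empty. If $\Lambda=\infty$, every member of the class is a minimizer. So let $\Lambda<\infty$, and take a minimizing sequence $(\pi_j)$ of finite costs. In case (3), take the one given by the hypothesis.

\smallskip\noindent\textbf{Step 1: Bounds.}
By Assumption \ref{ass:cost} and Jensen's inequality,
\[
c\,\E\cK(\lambda_j)\le\cJ(\pi_j)+C\bigl(1+\E\cE(m_j)\bigr)^{p/2}.
\]
In case (3), this bounds $\E\cK(\lambda_j)$. In case (1), Lemma \ref{lem:bounds}(1) bounds the last term by $C(1+\E\cK(\lambda_j))^{p/2}$. As $p<2$, $\E\cK(\lambda_j)$ is again bounded, and then so is $\E\cE(m_j)$. In both cases Proposition \ref{prop:limit} provides a subsequence and a limit $\pi$ in the class under consideration.

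\smallskip\noindent\textbf{Step 2: Lower semicontinuity.}
By Lemma \ref{lem:Young}(2) with $B=H^1$, the function
\[
(m,\lambda)\mapsto\int F(t,m(t),v)\,\lambda(dv,dt)
\]
is non-negative and lower semicontinuous on $X_T\times\cY$. The function $\Psi+C(1+|\cdot|_{H^1}^p)$ has the same two properties on $H^1$. The mean of such a function is lower semicontinuous under convergence in law. Moreover $\E|m_j(T)|_{H^1}^p\to\E|m(T)|_{H^1}^p$, because the second moments are bounded and $p<2$. Hence
\[
\cJ(\pi)\le\liminf_{j\to\infty}\cJ(\pi_j)=\Lambda ,
\]
and $\pi$ is a minimizer.
\end{proof}

\begin{remark}[Adapted controls]
As in \cite{GM}, Definition \ref{def:solution} does not ask that $\lambda|_{\U\times[0,t]}$ be $\mathcal F_t$-measurable. Both theorems remain true if this is required. The Galerkin solutions above have this property. In the proof of Proposition \ref{prop:limit}, let $\xi$ depend also on finitely many of the continuous functionals $\int_{\U\times[0,r]}\phi\,d\lambda$, with $r\le s$ and $\phi\in C_b(\U)$, and add these functionals to the filtration.
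\end{remark}

\begin{remark}[A lower bound on $\Psi$ is needed]\label{rem:Psi}
Let $\cO=(0,1)$, $\U\subset\R$, $\kappa=|v|$, $L(x,v)=vx$ and $F=v^4$. Let $m_0=e$ be a constant unit vector and $h\in\{0,e\}$. Then every solution is $m=r(t)e$, where
\[
dr=(\bar v-1-r^2)\,r\,dt+|h|\,dW,\qquad r(0)=1,\qquad\bar v(t)=\int v\,q_t(dv).
\]
Indeed, the noise only rotates $z=m-re$, the cubic term is monotone, and $m\times\Delta m$ is orthogonal in $L^2$ to $m$ and to constants. So $d|z|_{L^2}^2\le2k|z|_{L^2}^2\,dt$, and $z=0$.

(a) Take $\U=\{0\}$ and $h=e$. The law of $r(T)$ has unbounded support. Hence there is a continuous $\Psi$ for which the positive and negative parts of $\Psi(m(T))$ both have infinite mean. All hypotheses of \cite{GM} hold, but no solution has a cost.

(b) Under our remaining assumptions, a finite infimum can also fail to be attained. Take $\U=\R$ and $h=0$. For $\xi>0$, let $Q(\xi)$ be the infimum of $\int_0^T(r'/r+1+r^2)^4\,dt$ over the paths $r(t)=\xi^{t/T}\exp\phi(t)$ with $\phi\in W_0^{1,4}(0,T)$. As an infimum of continuous functions, $Q$ is upper semicontinuous. With $\xi=|x|_{L^2}$, put $\Psi(x)=1/\xi-Q(\xi)$ for $\xi\ge1$, and $\Psi(x)=1$ otherwise. Then $\Psi$ is lower semicontinuous. By Jensen's inequality every solution has positive cost, while the infimum of the costs is $0$.
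\end{remark}

\appendix

\section{The Energy Identity}\label{sec:appendix}

\begin{proof}[Idea of the proof of Lemma \ref{lem:identity} for $n=\infty$]
If $m$ were bounded, Lemma \ref{lem:Ito} would apply to it. The precession term does not change $|m|$, so $|m|$ lies below a solution $y$ of a heat equation, up to a constant. We apply Lemma \ref{lem:Ito} to the bounded process $m/(1+\eps y)$ and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identity} for $n=\infty$]
Write $\sigma=m\times h+h$ and $\rho=(1+|m|^2)^{1/2}$. Let $S(t)=e^{-tA}$ act on scalar functions. This semigroup preserves positivity, and $S(t)1\le1$. Put $y_0=0$ if $m_0\in L^\infty$, and $y_0=\rho(0)\in H^1$ otherwise. Define the adapted process
\[
y(t)=S(t)y_0+\int_0^tS(t-s)|f(s)|\,ds\ge0 .
\]
By \eqref{eq:f}, $f\in L^4(0,T;L^2)$ almost surely. The $L^2$ theory of the heat equation gives $y\in C([0,T];H^1)$ and $\partial_ty,Ay\in L^2(0,T;L^2)$.

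\smallskip\noindent\textbf{Step 1:} \emph{There is a finite random variable $\zeta\ge0$ such that $|m(t)|\le y(t)+\zeta$ on $\cO$ for all $t$.}

Fix $t$ and $0\le\phi\in D(A)$, and put $\psi(s)=S(t-s)\phi$, which is bounded and non-negative. The function $(1+|\cdot|^2)^{1/2}$ is convex on $\R^3$ and has bounded first and second derivatives. Apply It\^o's formula to $\la(1+|P_Nm|^2)^{1/2},\psi\ra$ and let $N\to\infty$ by dominated convergence. With $\eta=m\cdot h/\rho$, the result is
\[
d\la\rho,\psi\ra=\la\rho,A\psi\ra\,ds+\Bigl\la\frac{m\cdot g}{\rho}+\frac{|h|^2-\eta^2}{2\rho},\psi\Bigr\ra\,ds+\la\eta,\psi\ra\,dW .
\]
Pointwise, $m\cdot g/\rho\le-m\cdot Am/\rho+|f|$. By convexity,
\[
\la Am,\psi m/\rho\ra=\la m,\psi m/\rho\ra_{H^1}\ge\la\rho-1/\rho,\psi\ra+\la\nabla\rho,\nabla\psi\ra\ge\la\rho,A\psi\ra-\la1,\psi\ra .
\]
So the drift of $\la\rho,\psi\ra$ is at most $\la|f|+C,\psi\ra$. Integrate over $[0,t]$, and let $\phi$ run through a countable set that is dense among the non-negative functions of $L^2$. We obtain, almost surely,
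\[
\rho(t)\le y(t)+C+Z(t),\qquad Z(t)=\int_0^tS(t-s)\eta(s)\,dW(s).
\]
If $m_0\in L^\infty$, the bounded term $S(t)\rho(0)$ has been absorbed in $C$.

To bound $Z$, we use the factorization formula of Da Prato, Kwapie\'n and Zabczyk \cite{DKZ}:
\[
Z(t)=\frac{\sin(3\pi/8)}{\pi}\int_0^t(t-s)^{-5/8}S(t-s)Y(s)\,ds,\qquad
Y(s)=\int_0^s(s-r)^{-3/8}S(s-r)\eta(r)\,dW(r).
\]
The norm $|\eta|_{H^1}\le C(1+|m|_{H^1})$ is almost surely bounded in time. If $\eta$ is replaced by $\eta\mathbf 1_{\{|\eta|_{H^1}\le R\}}$, the BDG inequality bounds $\E|Y(s)|_{H^1}^9$ uniformly in $s$. Letting $R\to\infty$ shows that $Y\in L^9(0,T;H^1)$ almost surely. By \eqref{eq:GN}, $|S(t)x|_{L^\infty}\le Ct^{-1/4}|x|_{H^1}$. H\"older's inequality now gives
\[
|Z(t)|_{L^\infty}\le C\int_0^t(t-s)^{-7/8}|Y(s)|_{H^1}\,ds\le C|Y|_{L^9(0,T;H^1)} .
\]
This proves the claim almost surely for each $t$. It holds for all $t$ at once because $m$ and $y$ are continuous in $L^2$.

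\smallskip\noindent\textbf{Step 2:} \emph{For every $a\in(0,T)$, almost surely,}
\begin{equation}\label{eq:flux}
|\nabla y|\,\bigl(|\nabla y|+|\nabla m|\bigr)\in L^2(a,T;L^2).
\end{equation}
\emph{If $d\le2$ or $m_0\in L^\infty$, this also holds for $a=0$.}

By \eqref{eq:GN}, $\nabla m$ and $\nabla y$ belong to $L^{8/d}(0,T;L^4)$. This settles the case $d\le2$. For $d=3$ it suffices to show that $\nabla y\in L^8(a,T;L^4)$, since $\frac18+\frac38=\frac12$. By \eqref{eq:GN}, $|\nabla S(t)x|_{L^4}\le Ct^{-7/8}|x|_{L^2}$. Therefore
\[
|\nabla y(t)|_{L^4}\le Ct^{-7/8}|y_0|_{L^2}+C\int_0^t(t-s)^{-7/8}|f(s)|_{L^2}\,ds .
\]
The first term is bounded on $[a,T]$ for $a>0$, and it vanishes if $m_0\in L^\infty$. The second lies in $L^8(0,T)$, because convolution with $|t|^{-7/8}$ maps $L^4(\R)$ into $L^8(\R)$ by the Hardy--Littlewood--Sobolev inequality.

\smallskip\noindent\textbf{Step 3:} \emph{If \eqref{eq:flux} holds for some $a\ge0$, then \eqref{eq:identity} holds on $[a,T]$ and $m\in C([a,T];H^1)$.}

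For $0<\eps\le1$ put
\[
\theta=\frac1{1+\eps y},\qquad z=\theta m,\qquad\tau=\eps|z| .
\]
By Step 1, $\tau\le1+\zeta$, so each path of $z$ is bounded. As $\eps\to0$, we have $\theta\to1$ and $\tau\to0$ pointwise. Differentiating $\theta$ gives
\begin{equation}\label{eq:theta}
|\nabla\theta|\le\eps|\nabla y|,\quad|m||\nabla\theta|\le\tau|\nabla y|,\quad|m||\partial_t\theta|\le\tau|\partial_ty|,\quad|m||\Delta\theta|\le\tau\bigl(|\Delta y|+2|\nabla y|^2\bigr).
\end{equation}
For almost every $t$, both $\theta$ and $m$ lie in $D(A)$. So does $z$, as $H^2$ is an algebra. The product rule gives
\[
dz=(\theta b+m\,\partial_t\theta+z\times\Delta m)\,dt+\theta\sigma\,dW,\qquad
Az=\theta Am-m\Delta\theta-2\sum_i\partial_i\theta\,\partial_im .
\]
Both $b$ and $z\times\Delta m$ belong to $L^2(0,T;L^2)$. By \eqref{eq:flux} and \eqref{eq:theta}, Lemma \ref{lem:Ito} therefore applies to $z$ on $[a,T]$.

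Let $\eps\to0$. The same bounds and dominated convergence show that, almost surely,
\[
Az\to Am\quad\text{and}\quad\theta b+m\,\partial_t\theta\to b\qquad\text{in }L^2(a,T;L^2).
\]
They also show that $z(t)\to m(t)$ and $\theta(t)\sigma(t)\to\sigma(t)$ in $H^1$ for every $t$, with norms bounded uniformly in $t$ and $\eps$. In particular, the stochastic integral $2\int_a^\cdot\la\theta\sigma,z\ra_{H^1}\,dW$ converges to $M-M(a)$ uniformly in probability, and thus uniformly almost surely along a sequence $\eps\to0$.

Only the precession term remains. The vector $z\times\Delta m$ is orthogonal to $m$ and to $\Delta m$, so
\[
|(z\times\Delta m)\cdot Az|=2\Bigl|(z\times\Delta m)\cdot\sum_i\partial_i\theta\,\partial_im\Bigr|\le2\tau\,|\Delta m|\,|\nabla y|\,|\nabla m| .
\]
By \eqref{eq:flux} and dominated convergence, this tends to $0$ in $L^1((a,T)\times\cO)$. Hence, almost surely, \eqref{eq:identity} holds for all $a\le s\le t\le T$. It follows that $|m(\cdot)|_{H^1}$ is continuous on $[a,T]$. Since $m$ is weakly continuous in $H^1$, it is strongly continuous there. Steps 2 and 3 together prove the lemma.
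\end{proof}

\begin{thebibliography}{99}

\bibitem{Bal} E. J. Balder, \emph{A general approach to lower semicontinuity and lower closure in optimal control theory}, SIAM J. Control Optim. 22 (1984), 570--598.

\bibitem{Ball} J. M. Ball, \emph{Global attractors for damped semilinear wave equations}, Discrete Contin. Dyn. Syst. 10 (2004), 31--52.

\bibitem{BGL} Z. Brze\'zniak, B. Goldys and K. N. Le, \emph{Existence of a unique solution and invariant measures for the stochastic Landau--Lifshitz--Bloch equation}, J. Differential Equations 269 (2020); arXiv:1901.02973.

\bibitem{BS} Z. Brze\'zniak and R. Serrano, \emph{Optimal relaxed control of dissipative stochastic partial differential equations in Banach spaces}, SIAM J. Control Optim. 51 (2013), 2664--2703. Results are numbered as in arXiv:1001.3165.

\bibitem{CRV} C. Castaing, P. Raynaud de Fitte and M. Valadier, \emph{Young Measures on Topological Spaces}, Kluwer, 2004.

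\bibitem{DKZ} G. Da Prato, S. Kwapie\'n and J. Zabczyk, \emph{Regularity of solutions of linear stochastic equations in Hilbert spaces}, Stochastics 23 (1987), 1--23.

\bibitem{Doss} H. Doss, \emph{Liens entre \'equations diff\'erentielles stochastiques et ordinaires}, Ann. Inst. H. Poincar\'e Sect. B 13 (1977), 99--125.

\bibitem{EK} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, \emph{Compactification methods in the control of degenerate diffusions: existence of an optimal control}, Stochastics 20 (1987), 169--219.

\bibitem{Gar} D. A. Garanin, \emph{Fokker-Planck and Landau-Lifshitz-Bloch equations for classical ferromagnets}, Phys. Rev. B 55 (1997), 3050.

\bibitem{G} S. Gokhale, \emph{Relaxed optimal control for the stochastic Landau-Lifshitz-Bloch equation with jump noise}, arXiv:2311.06128.

\bibitem{GMwz} S. Gokhale and U. Manna, \emph{Wong--Zakai approximations for the stochastic Landau--Lifshitz--Bloch equations}, J. Math. Phys. 63 (2022).

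\bibitem{GM} S. Gokhale and U. Manna, \emph{Optimal control of the stochastic Landau-Lifshitz-Bloch equation}, arXiv:2305.10861.

\bibitem{GLT} B. Goldys, K. N. Le and T. Tran, \emph{A finite element approximation for the stochastic Landau--Lifshitz--Gilbert equation}, J. Differential Equations 260 (2016), 937--970.

\bibitem{GH} E. Gussetti and A. Hocquet, \emph{A pathwise stochastic Landau-Lifshitz-Gilbert equation with application to large deviations}, arXiv:2103.00926.

\bibitem{HL} U. G. Haussmann and J.-P. Lepeltier, \emph{On the existence of optimal controls}, SIAM J. Control Optim. 28 (1990), 851--902.

\bibitem{JJW} S. Jiang, Q. Ju and H. Wang, \emph{Martingale weak solutions of the stochastic Landau--Lifshitz--Bloch equation}, J. Differential Equations 266 (2019), 2542--2574.

\bibitem{KR} N. V. Krylov and B. L. Rozovskii, \emph{Stochastic evolution equations}, J. Soviet Math. 16 (1981), 1233--1277.

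\bibitem{Le} K. N. Le, \emph{Weak solutions of the Landau--Lifshitz--Bloch equation}, J. Differential Equations 261 (2016); arXiv:1605.04898.

\bibitem{LR} W. Liu and M. R\"ockner, \emph{Stochastic Partial Differential Equations: An Introduction}, Springer, 2015.

\bibitem{MM} U. Manna and D. Mukherjee, \emph{Optimal relaxed control of stochastic hereditary evolution equations with L\'evy noise}, ESAIM Control Optim. Calc. Var. 25 (2019), article 61.

\bibitem{Pa} A. A. Panda, \emph{Pathwise analysis of the stochastic Landau--Lifshitz--Baryakhtar equation with non-commuting noise: Wong--Zakai rates and area corrections}, arXiv:2612.20483.

\bibitem{PS} S. Patnaik and K. Sakthivel, \emph{Magnetization control problem for the 2D and 3D evolutionary Landau-Lifshitz-Bloch equation}, arXiv:2503.09266.

\bibitem{Sus} H. J. Sussmann, \emph{On the gap between deterministic and stochastic ordinary differential equations}, Ann. Probab. 6 (1978), 19--41.

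\end{thebibliography}

\end{document}
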